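# On the Largest Condition Number of a Growing Linear Programming Problem

Claude

*Autonomous unpublished manuscript*

**Summary.** Let $a_1,a_2,\dots$ be independent standard Gaussian vectors in $\mathbb R^m$, let $A_n$ be the matrix with rows $a_1,\dots,a_n$, and let $N$ be the first $n$ for which the system
$$A_nx\le 0,\quad x\ne0$$
has no solution. We find the joint limit law, as $m\to\infty$, of the Goffin–Cheung–Cucker condition numbers $\mathcal C(A_n)$ for $n$ at bounded distance from $N$. Their signed and rescaled reciprocals converge to an explicit stationary renewal sequence. In particular,
$$\mathbf E\Big(\ln\sup_n\mathcal C(A_n)\Big)=\tfrac32\ln m+1.430\ldots+o(1).$$
In the same model and limit we obtain laws for Renegar's condition number, for the width of the last nonempty solution set, and for the number of rows of $A_N$ whose removal restores feasibility. This number has mean $(1-2/\pi+o(1))m$.

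*Mathematics Subject Classification (2020):* 65F35, 90C05, 60D05, 60K05

## 1 Introduction

### 1.1 Condition of linear conic systems

A condition number measures how much of the precision of the data is lost in solving a problem. For a square linear system it is the quantity $\kappa(A)=\|A\|\|A^{-1}\|$ of Turing [1948], whose reciprocal is the relative distance from $A$ to the singular matrices. This description by a distance carries over to linear programming.

Let $A$ be a real $n\times m$ matrix with nonzero rows $a_1,\dots,a_n$. At least one of the systems
$$Ax\le0,\quad x\neq0\tag{1}$$
and
$$A^{\mathrm T}y=0,\quad y\ge0,\quad y\ne0\tag{2}$$
has a solution. We call $A$ *feasible* when (1) has one, and *ill-posed* when both do. Renegar [1995] defined $C_R(A)=\|A\|/\rho(A)$, where $\rho(A)$ is the operator norm distance from $A$ to the ill-posed matrices. The condition number of [Goffin 1980; Cheung and Cucker 2001] is
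$$\mathcal C(A)=\frac1{|D(A)|},\qquad D(A)=\min_{x\in S^{m-1}}\max_{k\le n}\frac{\langle a_k,x\rangle}{\|a_k\|}.$$
The matrix $A$ is feasible exactly when $D(A)\le0$. Both condition numbers enter bounds on the running time and on the working precision of algorithms for (1) and (2).

### 1.2 Averaging over inputs of fixed size

A matrix is *Gaussian* if its entries are independent $N(0,1)$ variables. For linear systems the average loss of precision is known up to $o(1)$.

**Theorem 1 ([Edelman 1988])** *For an $m\times m$ Gaussian matrix, $\mathbf E(\ln\kappa(A))=\ln m+c+o(1)$ with $c\approx1.537$.*

For conic systems we recall two upper bounds.

**Theorem 2 ([Cucker and Wschebor 2003])** *For $n\times m$ Gaussian matrices with $(m\ln n)/n\to0$, one has $\mathbf E(\ln\mathcal C(A))\le\max\{\ln m,\ln\ln n\}+\mathcal O(1)$.*

**Theorem 3 ([Bürgisser, Cucker, and Lotz 2010])** *For an $n\times m$ Gaussian matrix with $n\ge m\ge2$, one has $\mathbf E(\ln\mathcal C(A))\le2\ln m+3.31$.*

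Theorem 2 is proved by counting the local minima of $x\mapsto\max_k\langle a_k,x\rangle$ on the sphere whose value is close to zero. Theorem 3 comes with an exact formula for the law of $\mathcal C(A)$ on feasible matrices. Related estimates are in [Cheung, Cucker, and Hauser 2005; Amelunxen and Bürgisser 2015].

### 1.3 Systems that grow

In all these results $n$ is chosen before the data are seen. Constraints, however, often arrive one at a time, and one keeps solving the system until it becomes infeasible. The required precision is then governed by the worst system met on the way. How ill-conditioned is that system?

Let $a_1,a_2,\dots$ be independent $N(0,I_m)$ vectors and let $A_n$ have rows $a_1,\dots,a_n$. Put
$$N=\min\{n: A_n\text{ is infeasible}\},\qquad \mathcal C^*=\sup_{n\ge1}\mathcal C(A_n).$$
The sequence $D(A_n)$ is nondecreasing and changes sign at $N$. Thus $\mathcal C^*=\max\{\mathcal C(A_{N-1}),\mathcal C(A_N)\}$, and the question is how close to zero this sequence comes when it crosses.

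The law of $N$ is classical [Wendel 1962; Cover 1965]. It is spread over about $\sqrt m$ values around $2m$. For each given $n$ the event $N=n$ therefore has vanishing probability, and a limit theorem for $\mathcal C(A_n)$ would not determine the law of $\mathcal C(A_N)$. We know of no earlier result on this law or on that of $\mathcal C^*$.

### 1.4 The main result

Write $z_+=\max\{z,0\}$ and $z_-=\max\{-z,0\}$. Take independent random variables $U$, $Q$ and $g_j$ ($j\in\mathbb Z$, $j\ne0$), where $U$ is uniform on $[0,1]$, $Q$ is $\chi^2$ with three degrees of freedom, and the $g_j$ are $N(0,1)$. Define $(R_j)_{j\in\mathbb Z}$ by
$$R_{-1}=-(1-U)Q,\qquad R_0=UQ,\qquad R_j-R_{j-1}=(g_j)_+^2\quad(j\ne0).$$

**Main Theorem** *Let the rows $a_k$ be independent $N(0,I_m)$ vectors and let $m\to\infty$. Then:*

(i) *In the sense of finite-dimensional distributions,*
$$\Big(\sqrt{8/\pi}\;m^{3/2}D(A_{N+j})\Big)_{j\in\mathbb Z}\longrightarrow(R_j)_{j\in\mathbb Z}.$$

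(ii) *In distribution,*
$$\frac{\mathcal C^*}{m^{3/2}}\longrightarrow\frac{\sqrt{32/\pi}}{UQ}.$$

(iii) *With $\gamma$ denoting Euler's constant,*
$$\mathbf E(\ln\mathcal C^*)=\frac32\ln m+\frac12\ln\frac{128}\pi+\gamma-1+o(1).$$

**Remark 1** Part (iii) is a counterpart of Theorem 1 for growing conic systems. For large $m$ it is smaller than the bound in Theorem 3, although it concerns the supremum over all $n$. Our proof uses the Gaussian assumption throughout and gives no rate of convergence.

No size chosen in advance reaches the order $m^{3/2}$.

**Corollary 1** *In the same model, $\mathcal C(A_n)/m^{3/2}\to0$ in probability for every deterministic sequence $n=n(m)$.*

*Proof.* Fix $j$. By Proposition 1 below, $|N-n|>j$ with probability tending to one. In that case $\mathcal C(A_n)\le\max\{\mathcal C(A_{N-j}),\mathcal C(A_{N+j})\}$. Apply (i), and note that $|R_{\pm j}|\to\infty$ as $j\to\infty$. □

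**Remark 2** Part (i) rests on the fact that a new constraint raises $D$ by a multiple of the square of its violation at the current optimum. Such a quadratic response is the prediction of the cavity method for the perceptron [Mézard 1989; Griniasty 1993]. Rigorous cavity arguments exist for the volume of the solution set below the threshold [Shcherbina and Tirozzi 2003] and for strongly convex problems [El Karoui 2018]. We need the response at a random time at the threshold, where the problem is almost ill-posed and, on one side, not convex. We obtain it by showing that two mean value bounds force equality in Young's inequality.

Three other ideas have precedents. Section 5.1 combines the count of local minima of [Cucker and Wschebor 2003] with the decomposition by active rows of [Bürgisser, Cucker, and Lotz 2010]. Gaussian translations of a Gaussian polytope are studied in [Kabluchko and Zaporozhets 2020]. Moving an optimal value by a perturbation that is small in total variation is the method of [Chatterjee 2019].

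Section 2 collects the properties of the sequence $(A_n)$ that we need. Section 3 derives the Main Theorem from them, and Section 4 gives three consequences. The proofs of three propositions from Section 2 are postponed to Section 5.

## 2 Basic properties of the sequence $(A_n)$

Limits are taken as $m\to\infty$ unless stated otherwise. The letter $K$ denotes absolute constants, and $o_P(1)$ denotes a term tending to zero in probability. Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and put
$$c_0=\frac1{\sqrt{2\pi}},\qquad\mu=4c_0m=\sqrt{8/\pi}\;m .$$
If $g$ is $N(0,1)$, then $\mathbf E g_+=c_0$ and $\mathbf E g_+^2=1/2$.

Let $\mathcal F_n$ be the $\sigma$-field generated by $a_1,\dots,a_n$. Let $P_n$ be the convex hull of these points and $b_n$ their mean. Define
$$Z_n(x)=\max_{k\le n}\langle a_k,x\rangle,\qquad\underline Z_n=\min_{x\in S^{m-1}}Z_n(x),$$
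and let $x_n$ be a minimizer, chosen as a Borel function of $A_n$. Finally, set
$$\Delta_n=\mu\underline Z_n,\qquad t_n=(\Delta_n)_-,\qquad\xi_{n+1}=\langle a_{n+1},x_n\rangle .$$
The variable $\xi_{n+1}$ is $N(0,1)$ and independent of $\mathcal F_n$.

**Lemma 1** (i) *For $z\in\mathbb R^m$, the Euclidean distance from the origin to $P_n+z$ is*
$$d(0,P_n+z)=\Big(\min_{x\in S^{m-1}}\big[Z_n(x)+\langle z,x\rangle\big]\Big)_- .\tag{3}$$
*In particular $t_n=\mu\,d(0,P_n)$. If $0\in P_n$, then $\underline Z_n=d(0,\partial P_n)$.*

(ii) *The sequence $\Delta_n$ is nondecreasing. Almost surely it is negative for $n<N$ and positive for $n\ge N$.*

(iii) *Almost surely, $\min_{k\le n}\|a_k\|\le\underline Z_n/D(A_n)\le\max_{k\le n}\|a_k\|$.*

*Proof.* Part (i) holds because $Z_n$ is the support function of $P_n$. If $\Delta_n=0$, then $0\in\partial P_n$, so some set of at most $m$ rows is linearly dependent. This has probability zero, and (ii) follows. For each $x$, the numbers $Z_n(x)$ and $\max_k\langle a_k,x\rangle/\|a_k\|$ differ by a factor lying between the bounds in (iii). Minimizing over $x$ gives (iii). □

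**Proposition 1 ([Wendel 1962])** *One has $\mathbf P(N>n)=2^{1-n}\sum_{k<m}\binom{n-1}k$. Equivalently, $N-1$ is distributed as the time of the $m$th head in fair coin tossing. Hence $\mathbf EN=2m+1$, $\operatorname{Var}N=2m$ and $\max_n\mathbf P(N=n)\to0$.* □

Put $n_0=2m-\lfloor m^{3/4}\rfloor$, $n_1=2m+\lfloor m^{3/4}\rfloor$ and $W=\{n_0,\dots,n_1\}$. For each fixed $j$, we have $N+j\in W$ with probability tending to one.

The next two propositions control the time that $\Delta_n$ spends near zero and its last negative value.

**Proposition 2** (i) *For every interval $I\subset(0,\sqrt m\,]$, one has $\sum_n\mathbf P(t_n\in I)\le K|I|$.*

(ii) *For every $T>0$ there is $K_T$, independent of $m$, such that $\sum_n\mathbf P(0<\Delta_n\le s)\le K_Ts$ for $0<s\le T$.*

(iii) *Let $\Lambda(H)=\sum_{n\in W}\mathbf E\big(e^{-t_n/H}\mathbb I_{\{t_n>0\}}\big)$. For every fixed $H>0$, one has $\liminf\Lambda(H)\ge2H$.*

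**Proposition 3** *For all $T>0$, one has $\mathbf P(t_{N-1}>T)\le K(e^{-T/8}+1/m)$.*

The last proposition says that approximate solutions are almost unique near the threshold. Put $\delta=m^{-1/8}$ and
$$L=\{x\in S^{m-1}:Z_{n_0}(x)\le\delta\}.$$
A unit vector $x$ with $Z_n(x)\le\delta$ for some $n\ge n_0$ belongs to $L$.

**Proposition 4** *There are numbers $\varepsilon_m\to0$ and events $\mathcal G$, with $\mathbf P(\mathcal G)\ge1-m^{-2}$ for large $m$, on which the following hold for all $n\in W$.*

(a) *We have $\|b_n\|\le1$ and $|\xi_{n+1}|\le m^{1/4}$. Moreover, $\|A_n\|/\sqrt m$ is within $\varepsilon_m$ of $1+\sqrt2$, and $\|a_k\|/\sqrt m$ is within $\varepsilon_m$ of $1$ for $k\le n_1+1$.*

(b) *Every $x\in L$ satisfies $|\langle b_n,x\rangle+c_0|\le\varepsilon_m$.*

(c) *The diameter of $L$ is at most $\varepsilon_m$.*

(d) *If $y\ge0$, $y\neq0$ and $\|A_n^{\mathrm T}y\|\le\delta\sqrt m\,\|y\|$, then $\|y\|_1/(2c_0\sqrt m\,\|y\|)$ is within $\varepsilon_m$ of $1$.*

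## 3 Proof of the Main Theorem

For $\alpha>0$, call the index $n$ *$\alpha$-regular* if
$$\Big|\sqrt{\Delta_{n+1}-\Delta_n}-(\xi_{n+1})_+\Big|\le\alpha .$$
We first show that most indices are regular while $\Delta_n$ runs through a long interval of negative values. We then transfer this to a bounded neighbourhood of zero, and conclude with the renewal theorem.

### 3.1 A lemma on random convex functions

**Lemma 2** *Let $\xi$ be $N(0,1)$. Let $G\ge0$ be a random continuous convex function on $[0,\infty)$, independent of $\xi$, with $G(0)=0$. Let $J$ be a random variable. Suppose that $\mathbf EJ\le1/2$ and that, for all $y\ge0$,*
$$\mathbf EG(y)\le y^2,\qquad J\ge2y\xi-G(y).$$
*Then $J=\xi_+^2$ almost surely.*

*Proof.* The choice $y=\xi_+$ gives $J\ge2\xi_+^2-G(\xi_+)$. By independence, the right-hand side has mean at least $\mathbf E\xi_+^2=1/2$. Hence equality holds almost surely, and $y=\xi_+$ maximizes $2y\xi-G(y)$. By independence and Fubini's theorem, almost surely $G'(s)=2s$ for almost every $s>0$. Thus $G(y)=y^2$ and $J=\xi_+^2$. □

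### 3.2 The cost of one constraint

By Proposition 2(iii) and a diagonal argument, we can fix $H=H_m\to\infty$ such that
$$H\le\min\{\varepsilon_m^{-1/2},\ln m\},\qquad\liminf\Lambda/H\ge2,\tag{4}$$
where $\Lambda=\Lambda(H)$. Proposition 2(i) gives $\Lambda\le KH+|W|e^{-\sqrt m/H}=\mathcal O(H)$.

**Proposition 5** *For every $\alpha>0$,*
$$\sum_{n\in W}\mathbf P(0<t_n\le3H,\ n\text{ is not }\alpha\text{-regular})=o(H).$$

*Proof.* Choose the index and the rows together, according to the probability measure $\nu$ defined by
$$\mathbf E_\nu X=\frac1\Lambda\sum_{n\in W}\mathbf E\big(e^{-t_n/H}\mathbb I_{\{t_n>0\}}X_n\big).$$
Then $\nu(\mathcal G)\to1$. By Proposition 2(i), $t_n\to\infty$ in $\nu$-probability.

Write $a=a_{n+1}$ and $\xi=\xi_{n+1}$. Under $\nu$, the variable $\xi$ is still $N(0,1)$. For $y\ge0$ put $\sigma=2y/\mu$ and
$$\tilde t(y)=\mu\,d(0,P_n+\sigma a),\qquad G_m(y)=\tilde t(y)-t_n+2y\xi,\qquad J_m=t_n-t_{n+1}.$$
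The function $G_m$ is convex and vanishes at $0$. Taking $x=x_n$ in (3) shows that $G_m\ge0$ when $t_n>0$. We verify the hypotheses of Lemma 2 in the limit.

*Step 1: the jump.* If $p\in P_n$, then $(p+\sigma a)/(1+\sigma)\in P_{n+1}$. Hence $t_{n+1}\le\tilde t(y)$, that is,
$$J_m\ge2y\xi-G_m(y)\quad\text{for all }y\ge0.\tag{5}$$
Since $t_n$ is nonincreasing, $\sum_ne^{-t_n/H}(t_n-t_{n+1})\le\int_0^\infty e^{-t/H}dt=H$. By (4),
$$\mathbf E_\nu J_m\le\tfrac12+o(1).\tag{6}$$

*Step 2: the mean of $G_m$.* Fix $y$, and define $\eta\ge0$ by $2\eta+\eta^2=n\sigma^2$. Consider the matrix with rows $a_k+\sigma a$ and the matrix with rows $a_k+\eta b_n$, for $k\le n$. Both have independent centred Gaussian columns with covariance $I+\sigma^2\mathbf 1\mathbf 1^{\mathrm T}$. Therefore, under $\mathbf P$, the variable $\tilde t(y)$ has the same law as
$$\hat t=\mu\,d(0,P_n+\eta b_n).$$

Suppose that $\mathcal G$ holds and $\hat t>0$. The minimizer $x$ in (3), with $z=\eta b_n$, satisfies $Z_n(x)\le\eta\le\delta$, so $x\in L$. Using Proposition 4(b) and $\eta\le n\sigma^2/2$, we obtain
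$$\hat t\le-\Delta_n+\beta,\qquad\beta=\frac{2n_1y^2}{\mu}(c_0+\varepsilon_m)=y^2+o(1).$$

Let $f(s)=H(1-e^{-s/H})$, an increasing concave function. On $\mathcal G$ the last bound gives
$$f(\hat t)-f(t_n)\le\beta e^{-t_n/H}\mathbb I_{\{t_n>0\}}+\beta\,\mathbb I_{\{0<\Delta_n\le\beta\}}.$$
Off $\mathcal G$, the left-hand side is at most $H$. On the other hand,
$$f(\tilde t(y))-f(t_n)\ge e^{-t_n/H}\mathbb I_{\{t_n>0\}}\,f\big(G_m(y)-2y\xi\big),$$
with equality when $t_n>0$. The left-hand sides of these two displays have the same expectation. Sum over $n\in W$, divide by $\Lambda\to\infty$, and use Proposition 2(ii). This yields
$$\mathbf E_\nu f\big(G_m(y)-2y\xi\big)\le y^2+o(1).\tag{7}$$

*Step 3: independence.* Write $a=\xi x_n+a^\perp$ and put
$$G_m^\perp(y)=\mu\,d(0,P_n+\sigma a^\perp)-t_n.$$
Under $\nu$, the function $G_m^\perp$ is independent of $\xi$.

Suppose that $\mathcal G$ holds and $t_n>2y|\xi|$. For both $z=\sigma a$ and $z=\sigma a^\perp$, the minimum in (3) is negative, as one sees by taking $x=x_n$. Both minimizers therefore satisfy $Z_n(x)\le\sigma\|a\|\le\delta$. They lie in $L$, as does $x_n$. By Proposition 4(c), on $L$ the two functions being minimized differ by $\sigma\xi$, up to an error of at most $\sigma|\xi|\varepsilon_m$. Hence
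$$|G_m(y)-G_m^\perp(y)|\le2y|\xi|\varepsilon_m .$$
For each $y$, this difference thus tends to zero in $\nu$-probability.

*Step 4: the limit.* For $H\ge1$ we have $f(G_m(y)-2y\xi)\ge-e^{2y|\xi|}$. This lower bound is integrable, and its law does not depend on $m$. Also $f(s)\to s$ locally uniformly. Hence (7) implies that $G_m(y)$ is tight for each $y$.

By convexity, $G_m$ has Lipschitz constant at most $G_m(y+1)$ on $[0,y]$. Together with (6), this shows that $(G_m,\xi,J_m)$ is tight in $C[0,\infty)\times\mathbb R^2$.

Let $(G,\xi,J)$ be a subsequential limit in distribution. By Step 3, $G$ is independent of $\xi$. Inequality (5) passes to the limit. Fatou's lemma, applied to (6) and (7), gives $\mathbf EJ\le1/2$ and $\mathbf EG(y)\le y^2$. Lemma 2 now gives $J=\xi_+^2$. Consequently $\sqrt{J_m}-\xi_+\to0$ in $\nu$-probability.

When $t_n>0$, we have $J_m=\Delta_{n+1}-\Delta_n$ unless $n=N-1$. The sum in the statement is therefore at most
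$$1+e^3\Lambda\;\nu\big(|\sqrt{J_m}-\xi_+|>\alpha\big)=o(H).\qquad\square$$

### 3.3 Moving the level

By Proposition 4(b), the linear form $\langle b_{n_0},\cdot\rangle$ is almost constant on $L$. Adding a small multiple of it to $Z_n$ therefore shifts all the relevant minima by almost the same amount. For $0\le\ell\le2H$ put
$$a_k^\ell=a_k-\theta b_{n_0},\qquad\theta=\frac\ell{c_0\mu}.$$
A superscript $\ell$ marks the quantities computed from these rows. For $n\ge n_0$, the matrix $A_n^\ell$ is $\mathcal F_n$-measurable.

**Lemma 3** *The following hold uniformly in $\ell\in[0,2H]$.*

(i) *The total variation distance between the laws of $A_{n_1+1}^\ell$ and $A_{n_1+1}$ tends to zero.*

(ii) *For large $m$, on $\mathcal G$, if $n\ge n_0$ and $\min\{\Delta_n,\Delta_n^\ell\}\le m^{3/4}$, then*
$$|\Delta_n^\ell-\Delta_n-\ell|\le6\sqrt{\varepsilon_m},\qquad\|x_n^\ell-x_n\|\le\varepsilon_m .$$

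*Proof.* Each column is multiplied by $I-\theta\mathbf 1u^{\mathrm T}$, where $u$ has its first $n_0$ entries equal to $1/n_0$ and the others zero. The relative entropy of the new column with respect to the standard Gaussian law is
$$\frac{n_1+1}{2n_0}\,\theta^2-\theta-\ln(1-\theta)\le2\theta^2$$
for large $m$. Since $m\theta^2\to0$, Pinsker's inequality gives (i).

For (ii), note that $|Z_n^\ell-Z_n|\le\theta$ on the sphere. Thus $Z_n\le m^{3/4}/\mu+2\theta\le\delta$ at both $x_n$ and $x_n^\ell$, and both points lie in $L$. On $L$, the function $\mu(Z_n^\ell-Z_n)$ is within $\ell\varepsilon_m/c_0\le6\sqrt{\varepsilon_m}$ of $\ell$. This gives the first bound, and Proposition 4(c) gives the second. □

**Proposition 6** *For all $T,\alpha>0$, with probability tending to one, every $n\in W$ with $|\Delta_n|\le T$ is $\alpha$-regular.*

*Proof.* It suffices to prove the statement with $3\alpha$ in place of $\alpha$, where $\alpha\le1$. Let $p_m$ be the probability that this statement fails, and let $\ell\in[H,2H]$. By Lemma 3(i), it fails for the shifted rows with probability $p_m+o(1)$.

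Suppose that $\mathcal G$ holds, $n\in W$ and $|\Delta_n^\ell|\le T$. By Lemma 3(ii), for large $m$,
$$|\Delta_n+\ell|\le T+1,\qquad\|x_n^\ell-x_n\|\le\varepsilon_m.\tag{8}$$
In particular $0<t_n\le3H$.

Suppose also that $n$ is $\alpha$-regular for the original rows and that $|\langle a_{n+1},x_n^\ell-x_n\rangle|\le\alpha$. Then $\Delta_{n+1}\le(m^{1/4}+1)^2$, so Lemma 3(ii) applies to $n+1$ too. The original and shifted increments thus differ by at most $12\sqrt{\varepsilon_m}$. Since $|\xi_{n+1}^\ell-\xi_{n+1}|\le\alpha+\theta$, the index $n$ is $3\alpha$-regular for the shifted rows.

The event (8) belongs to $\mathcal F_n$. On it, the conditional probability that $|\langle a_{n+1},x_n^\ell-x_n\rangle|>\alpha$ is at most $\varepsilon_m^2/\alpha^2$. Therefore
$$p_m\le o(1)+\sum_{n\in W}\mathbf P\big(|\Delta_n+\ell|\le T+1,\ n\text{ not }\alpha\text{-regular}\big)+\frac{\varepsilon_m^2}{\alpha^2}\sum_{n\in W}\mathbf P\big(|\Delta_n+\ell|\le T+1\big).$$
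The last term is $o(1)$ by Proposition 2(i). Now average over $\ell\in[H,2H]$. The average of the first sum is at most $(2T+2)/H$ times the sum in Proposition 5. Hence $p_m\to0$. □

### 3.4 Completing the proof

*Proof of parts (i) and (ii).* Fix $T>4$. Consider the stopping time and the event
$$\tau=\min\{n\ge n_0:\Delta_n\ge-T\},\qquad B=\{\Delta_\tau\le-T/2\}.$$
Take $\ell=T/2+1$. By Propositions 1 and 3 and Lemma 3(i), with probability at least $1-Ke^{-T/16}-o(1)$ some $n\in W$ satisfies $\Delta_n^\ell\in[2-T/2,0]$. On $\mathcal G$, Lemma 3(ii) then gives $\Delta_n\in[-T,-T/2]$. Thus
$$\mathbf P(B)\ge1-Ke^{-T/16}-o(1).\tag{9}$$

The variables $\zeta_i=\langle a_{\tau+i},x_\tau\rangle$, $i\ge1$, are independent $N(0,1)$ and independent of $\mathcal F_\tau$. We claim that, on $B$, for every fixed $i\ge0$,
$$\Delta_{\tau+i}=S_i+o_P(1),\qquad S_i=\Delta_\tau+\sum_{k=1}^i(\zeta_k)_+^2.\tag{10}$$
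This is trivial for $i=0$. Suppose it holds for $i$. Then $\Delta_{\tau+i}$ is tight on $B$. Since $\tau<N$ there, $\tau+i\in W$ outside an event of probability $o(1)$. Proposition 6 gives
$$\sqrt{\Delta_{\tau+i+1}-\Delta_{\tau+i}}=(\xi_{\tau+i+1})_++o_P(1).$$
By Proposition 4(c), $\|x_{\tau+i}-x_\tau\|=o_P(1)$. As $a_{\tau+i+1}$ is independent of both vectors, $\xi_{\tau+i+1}=\zeta_{i+1}+o_P(1)$. This proves (10) for $i+1$.

Let $I$ be the first $i$ with $S_i>0$. On $B$ the walk starts in $[-T,-T/2]$, so $I$ is tight. The sums $\sum_{k\le i}(\zeta_k)_+^2$ are independent of $\Delta_\tau$ and have no atoms in $(0,\infty)$. Hence $\mathbf P(B,\ |S_i|\le s)\to0$ as $s\to0$, uniformly in $m$. By (10), $N=\tau+I$ on $B$, outside an event of probability $o(1)$.

We use a standard consequence of the key renewal theorem [Feller 1971, Chapter XI]. Consider a random walk whose steps are independent, identically distributed, nonnegative, nonlattice and of finite mean. As its starting point tends to $-\infty$, the walk indexed from its first passage above zero converges in finite-dimensional distributions. In the limit:

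- the step across zero has the size-biased step law;
- zero divides this step uniformly;
- the other steps are independent, with the original law.

The size-biased law of $g_+^2$ is $\chi^2$ with three degrees of freedom, so in our case the limit is $(R_j)$. Let $m\to\infty$ and then $T\to\infty$. By (9) and (10),
$$(\Delta_{N+j})_{j\in\mathbb Z}\longrightarrow(R_j)_{j\in\mathbb Z}.\tag{11}$$
Lemma 1(iii) and Proposition 4(a) turn (11) into part (i). Part (ii) follows because $\min\{U,1-U\}$ has the law of $U/2$. □

*Proof of part (iii).* Put $V=\mathcal C^*/m^{3/2}$ and $\Theta=\min\{t_{N-1},\Delta_N\}$. Let $r_{\min}$ and $r_{\max}$ be the extreme values of $\|a_k\|/\sqrt m$ for $k\le N$. By Lemma 1(iii),
$$\sqrt{8/\pi}\;r_{\min}/\Theta\le V\le\sqrt{8/\pi}\;r_{\max}/\Theta .$$
The event $\{N\ge k\}$ is independent of $a_k$. For $s>1$, Chebyshev's inequality thus gives
$$\mathbf P(r_{\max}>s)\le(2m+1)\,\mathbf P(\|a_1\|^2>s^2m)\le6/(s^2-1)^2 .$$
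In the same way, the exponential lower tail bound for $\|a_1\|^2$ gives $\mathbf P(r_{\min}<1/2)\le K/m$.

Proposition 2 gives $\mathbf P(\Theta\le s)\le Ks$ for $s\le1$. Hence $\mathbf P(V>s)\le Ks^{-1/2}$ for $s\ge1$.

Proposition 3 gives $\mathbf P(V<1/s)\le K(e^{-s/16}+1/m)$. This probability vanishes for $s>m^{3/2}$, because $\mathcal C^*\ge1$. It is therefore at most $Ks^{-2/3}$ for all $s\ge1$.

Thus $\ln V$ is uniformly integrable. Part (iii) follows from part (ii), together with $\mathbf E\ln U=-1$ and $\mathbf E\ln Q=2-\gamma-\ln2$. □

## 4 Some consequences

Throughout this section the rows are independent $N(0,I_m)$ vectors and $m\to\infty$.

### 4.1 On Renegar's condition number

**Theorem 4** *For every fixed $j\in\mathbb Z$,*
$$\sqrt m\;\frac{C_R(A_{N+j})}{\mathcal C(A_{N+j})}\longrightarrow(1+\sqrt2)\sqrt{\pi/2}$$
*in probability. Moreover, $m^{-1}\max_{n\le N}C_R(A_n)$ converges in distribution to $4(1+\sqrt2)/(UQ)$.*

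*Proof.* The distance $\rho=\rho(A_n)$ has the following known form; see [Renegar 1995] or [Amelunxen and Lotz 2014, §2.2]:
$$\rho=\min_{y\ge0,\,y\neq0}\frac{\|A_n^{\mathrm T}y\|}{\|y\|}\quad(n<N),\qquad\rho=\min_{x\in S^{m-1}}\|(A_nx)_+\|\quad(n\ge N).$$
The function $\|(A_nx)_+\|$ is the support function of $\{A_n^{\mathrm T}y:y\ge0,\ \|y\|\le1\}$. So the second formula can be written as
$$1/\rho=\max_{v\in S^{m-1}}\min\{\|y\|:y\ge0,\ A_n^{\mathrm T}y=v\}.$$
By Lemma 1(i), the expressions involving $y$ give $|\underline Z_n|$ in place of $\rho$ when $\|y\|$ is replaced by $\|y\|_1$. In particular $\rho\le\sqrt n\,|\underline Z_n|$.

Suppose that $\mathcal G$ holds, $n\in W$ and $|\underline Z_n|\le\delta/2$. If $n<N$, the minimizers $y$ for the two norms both satisfy the hypothesis of Proposition 4(d). If $n\ge N$, take a maximizer $v$ for either norm. Then every $y\ge0$ with $A_n^{\mathrm T}y=v$ satisfies that hypothesis. In both cases, comparison of the two norms gives
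$$\rho=(1+\mathcal O(\varepsilon_m))\,2c_0\sqrt m\,|\underline Z_n|.$$
The first claim now follows from (11), Lemma 1(iii) and Proposition 4(a).

For $n<N$, the norm $\|A_n\|$ is nondecreasing and $\rho(A_n)$ is nonincreasing. So the maximum in the second claim is attained at $N-1$ or at $N$, and part (ii) of the Main Theorem applies. □

### 4.2 The last solution sets

For $n<N$ let $\mathrm{Sol}_n=\{x\in S^{m-1}:A_nx\le0\}$. Its Gaussian width is $w_n=\mathbf E_g\max_{x\in\mathrm{Sol}_n}\langle g,x\rangle$, where $g$ is an independent $N(0,I_m)$ vector. Just before the solution set disappears, its width has order one and asymptotically determines the condition number.

**Theorem 5** *For every fixed $j\ge1$, in probability,*
$$\operatorname{diam}\mathrm{Sol}_{N-j}\longrightarrow0,\qquad\frac{w_{N-j}^2\;\mathcal C(A_{N-j})}{m^{3/2}}\longrightarrow\sqrt{8/\pi}.$$
*In particular $w_{N-1}^2\to UQ$ in distribution.*

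*Proof.* The first claim follows from Proposition 4(c). For the others it suffices, by (11), to prove that $w_{N-j}-\sqrt{t_{N-j}}=o_P(1)$.

Fix $T,\alpha>0$. Let $n$ be the first index in $W$, if there is one, such that
$$0<t_n\le T,\qquad\operatorname{diam}\mathrm{Sol}_n\le\varepsilon_m,\qquad|w_n-\sqrt{t_n}|>4\alpha .$$
This is a stopping time. Condition on the rows up to it, and write
$$\min_{x\in\mathrm{Sol}_n}\langle a_{n+1},x\rangle=\xi_{n+1}-w_n+e.$$
The error $e$ has mean zero and is an $\varepsilon_m$-Lipschitz function of $a_{n+1}$. By the Gaussian Poincaré inequality, its variance is at most $\varepsilon_m^2$. The matrix $A_{n+1}$ is feasible exactly when the displayed minimum is nonpositive.

Assume $|e|<\alpha$. There are two cases.

- If $w_n>\sqrt{t_n}+4\alpha$ and $\xi_{n+1}-\sqrt{t_n}\in(\alpha,3\alpha)$, then $A_{n+1}$ is feasible, so $\Delta_{n+1}-\Delta_n\le t_n$.
- If $w_n<\sqrt{t_n}-4\alpha$ and $\sqrt{t_n}-\xi_{n+1}\in(\alpha,3\alpha)$, then $A_{n+1}$ is infeasible, so $\Delta_{n+1}-\Delta_n>t_n$. Here $\xi_{n+1}>0$, because $w_n\ge0$.

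In both cases $n$ is not $\alpha$-regular. The conditional probability of this is at least $c-o(1)$, where $c>0$ depends only on $T$ and $\alpha$. By Proposition 6, the probability that such an index exists tends to zero. Since $t_{N-j}$ is tight, the proof is complete. □

### 4.3 The constraints responsible for infeasibility

Call a row of $A_N$ *critical* if deleting it leaves a feasible matrix. Equivalently, the row belongs to every infeasible subsystem. Let $M$ be the number of critical rows.

**Theorem 6** *We have $M/N-\Phi(-\sqrt{\Delta_N})\to0$ in probability. Hence $M/m\to2\Phi(-\sqrt{UQ})$ in distribution, and*
$$\mathbf EM=\Big(1-\frac2\pi+o(1)\Big)m .$$

*Proof.* Use the notation of §3.4. Deleting the row $a_{\tau+i}$, for a fixed $i\ge1$, leaves a sequence with the same law and with the same $\tau$, $x_\tau$ and $B$. Thus (10) holds for that sequence, with the term $(\zeta_i)_+^2$ omitted.

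On $B$, the index $I$ is tight, and $I\ge3$ outside an event whose probability is small for large $T$. Since $T$ is arbitrary, it follows that for $j=1,2$ the value of $\Delta$ for $A_N$ without its row $N-j$ is
$$\Delta_N-(\Delta_{N-j}-\Delta_{N-j-1})+o_P(1).$$
Let $Y_j$ be the indicator that row $N-j$ is critical. By (11), $(\Delta_N,Y_1,Y_2)$ converges in distribution. In the limit, the two indicators are conditionally independent given $R_0$, each with conditional mean $\Phi(-\sqrt{R_0})$.

The last row is always critical. Put $p=(M-1)/(N-1)$ and $h=\Phi(-\sqrt{\Delta_N})$. Given $N$, the first $N-1$ rows are exchangeable, and permuting them does not change $h$. Therefore
$$\mathbf E(p-h)^2=\mathbf E(Y_1Y_2)-2\,\mathbf E(Y_1h)+\mathbf Eh^2+\mathcal O(1/m)\longrightarrow0 .$$

Finally, $N/m\to2$ in $L^2$, and $UQ$ has density $2\Phi(-\sqrt s)$ on $(0,\infty)$. Hence
$$\frac{\mathbf EM}m\longrightarrow4\int_0^\infty\Phi(-\sqrt s)^2\,ds=8\int_0^\infty z^2\,\Phi(-z)\varphi(z)\,dz=1-\frac2\pi.\qquad\square$$

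## 5 Proof of Propositions 2, 3 and 4

In this section $g_0,g_1,\dots$ are independent $N(0,1)$ variables, and $X_j=|g_1|+\dots+|g_j|$. We repeatedly use the identity
$$\sum_{n\ge j}\binom nj(1-p)^{n-j}=p^{-j-1}\qquad(0<p<1).\tag{12}$$

### 5.1 Proof of Proposition 2

**Lemma 4** *Let $1\le j\le m$ and $k=m-j$. Let $p$ be the point of the affine hull of $a_1,\dots,a_j$ that is closest to the origin. Restricted to the event that all barycentric coordinates of $p$ are positive, the law of $\|p\|$ has density*
$$q_j(r)=2^{1-j}\,\mathbf E\big(X_j^{k+1}\big)\,\frac{r^k}{k!}\,e^{-jr^2/2},\qquad r>0 .$$

*Proof.* Let the columns of $O$ be an orthonormal basis of $\mathbf 1^\perp\subset\mathbb R^j$. The vector $h=A_j^{\mathrm T}\mathbf 1/\sqrt j$ and the $(j-1)\times m$ matrix $\Gamma=O^{\mathrm T}A_j$ are independent and standard Gaussian. Least squares gives
$$p=\frac{h+\Gamma^{\mathrm T}v}{\sqrt j},\qquad v=-(\Gamma\Gamma^{\mathrm T})^{-1}\Gamma h .$$
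The vector of barycentric coordinates is a positive multiple of $\mathbf 1/\sqrt j+Ov$.

Given $\Gamma$, the vectors $p$ and $v$ depend on orthogonal components of $h$. Thus $\sqrt j\,\|p\|$ has the $\chi_{k+1}$ law and is independent of $v$.

The law of $v$ is rotation invariant. Given $\Gamma$, its first coordinate is centred Gaussian with variance $((\Gamma\Gamma^{\mathrm T})^{-1})_{11}$, and this variance is distributed as $1/\chi^2_{k+2}$. So $v$ has the law of $\zeta/\chi_{k+2}$, with $\zeta$ an independent standard Gaussian vector. (For $j=1$ the vector $v$ is absent.)

Put $I_k=\int_0^\infty s^k\varphi(s)\,ds$. With respect to the standard Gaussian law on $\mathbb R^j$, the vector $\chi_{k+2}\mathbf 1/\sqrt j+O\zeta$ has density $z\mapsto\langle z,\mathbf 1/\sqrt j\rangle_+^{k+1}/I_{k+1}$. It is therefore positive with probability
$$2^{-j}j^{-(k+1)/2}\,\mathbf E\big(X_j^{k+1}\big)/I_{k+1}.$$
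Multiply this by the density $j^{(k+1)/2}r^k\varphi(\sqrt j\,r)/I_k$ of $\|p\|$, and use $I_kI_{k+1}=k!\,c_0/2$. □

*Proof of Proposition 2.* Almost surely, if $0\notin P_n$, the point of $P_n$ closest to the origin lies in the relative interior of a unique face, which is a simplex with at most $m$ vertices. A given set of $j$ rows spans this face exactly when two conditions hold:

- its point $p$ has positive barycentric coordinates;
- every other row satisfies $\langle a_i,p\rangle\ge\|p\|^2$.

Hence $d(0,P_n)$ has, on $(0,\infty)$, the density
$$\sum_{j=1}^{\min\{m,n\}}\binom nj\,q_j(r)\,\Phi(-r)^{n-j}.\tag{13}$$

(i) Put $\psi(r)=\mathbf Ee^{r|g_1|}=2\Phi(r)e^{r^2/2}$ and $s=r\psi(r)$. By (12), the sum of (13) over $n$ is $\sum_jq_j(r)\Phi(r)^{-j-1}$. Since $X_j\le X_m$ and $2\Phi(r)\ge1$, this is at most
$$4\sum_{k\ge0}\mathbf E\big(X_m^{k+1}\big)\frac{r^k}{k!}\psi(r)^{k-m}=4\psi(r)^{-m}\,\mathbf E\big(X_me^{sX_m}\big)=4m\,\frac{\psi'(s)}{\psi(s)}\Big(\frac{\psi(s)}{\psi(r)}\Big)^m .$$
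For $r\le m^{-1/2}$ we have $s-r=\mathcal O(1/m)$, so the last expression is at most $Km$. The substitution $t=\mu r$ gives (i).

(ii) If $\underline Z_n>0$, the point of $\partial P_n$ closest to the origin lies in a facet. It is the foot of the perpendicular from the origin to that facet's hyperplane, and all other rows are on the same side as the origin. Counting all such facets, which amounts to counting the positive local minima of $Z_n$, bounds the density of $\underline Z_n$ at $r>0$ by $\binom nmq_m(r)\Phi(r)^{n-m}$.

Now $q_m(r)\le2^{-m}\mu$. By (12), the densities of the $\Delta_n$ at $t\in(0,T]$ sum to at most $2\,(2\Phi(-T/\mu))^{-m-1}$. This converges to $2e^{T/2}$, and so it is bounded in $m$.

(iii) Fix $t>0$ and $k\ge0$, and let $j=m-k$ and $r=t/\mu$. The number $\binom nj\Phi(-r)^{n-j}\Phi(r)^{j+1}$ is the probability that the $(j+1)$th success occurs at trial $n+1$, when the success probability is $\Phi(r)$. This time has mean $2m+\mathcal O(1)$ and variance $\mathcal O(m)$. Restricting (12) to $n\in W$ therefore changes it only by a factor $1-o(1)$.

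Since $\mathbf E(X_j/\mu)^{k+1}\to2^{-k-1}$ and $(2\Phi(r))^{-j-1}\to e^{-t/2}$, we obtain
$$\frac1\mu\sum_{n\in W}\binom njq_j(r)\Phi(-r)^{n-j}\longrightarrow2e^{-t/2}\frac{(t/2)^k}{k!}.$$
These limits sum to $2$ over $k$. Multiply by $e^{-t/H}$ and apply Fatou's lemma in $k$ and $t$. □

### 5.2 Proof of Proposition 3

Almost surely $N>m$. On the event $N=n+1$, the ray $\{-\sigma a_{n+1}:\sigma>0\}$ meets $P_n$. Let $\sigma_*$ be the first value of $\sigma$ for which it does.

The entry point lies in the convex hull of $m$ rows whose affine hull separates the origin from the remaining $n-m$ rows. For $n>m$ these rows span a facet through which the ray enters, and for $n=m$ the statement is trivial. Given the $m$ rows and $a_{n+1}$, the separation has probability at most $2^{-(n-m)}$.

The coefficients of the linear relation among $m+1$ independent standard Gaussian vectors in $\mathbb R^m$ are distributed, up to a scalar, as $(g_0,\dots,g_m)$. They have a common sign with probability $2^{-m}$, independently of their absolute values. By (12),
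$$\mathbf P(\sigma_*>s)\le\sum_{n\ge m}\binom nm2^{-(n-m)}\,2^{-m}\,\mathbf P(|g_0|>sX_m)=2\,\mathbf P(|g_0|>sX_m).$$
Take $s=2\sqrt T/\mu$. Since $\mathbf EX_m=\mu/2$, we have $\mathbf P(X_m<\mu/4)\le K/m$. Hence $\mathbf P(\sigma_*>s)\le K(e^{-T/8}+1/m)$.

As $-\sigma_*a_N\in P_{N-1}$, taking the inner product with $x_{N-1}$ gives $t_{N-1}\le\mu\sigma_*\xi_N$. If $\sigma_*\le s$ and $t_{N-1}>T$, it follows that $\xi_N\ge\sqrt{t_{N-1}}/2$. Since $\xi_{n+1}$ is independent of $\mathcal F_n$,
$$\mathbf P(\sigma_*\le s,\ t_{N-1}>T)\le\mathbf P(N>3m)+\sum_{n<3m}\mathbf E\big(e^{-t_n/8}\mathbb I_{\{t_n>T\}}\big).$$
By Propositions 1 and 2(i), this is at most $K/m+Ke^{-T/8}+3me^{-\sqrt m/8}$. □

### 5.3 Proof of Proposition 4

We use the comparison theorem of [Gordon 1985] in the following form. Let $\Gamma$ be a $q\times p$ Gaussian matrix, let $g\in\mathbb R^p$ and $h\in\mathbb R^q$ be independent standard Gaussian vectors, and let $\mathcal X\subset S^{p-1}\times\mathbb R^q$ be compact and nonempty. Then
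$$\mathbf E\min_{(x,z)\in\mathcal X}\|\Gamma x-z\|\ge\mathbf E\min_{(x,z)\in\mathcal X}\big(\|h-z\|+\langle g,x\rangle\big).\tag{14}$$
This is the comparison of $\langle y,\Gamma x-z\rangle+g_0$ with $\langle y,h-z\rangle+\langle g,x\rangle$, maximized over $y\in S^{q-1}$ and then minimized over $\mathcal X$.

The minimum on the left of (14) is a $1$-Lipschitz function of $\Gamma$. So if its mean is at least $c\sqrt m$, it exceeds $c\sqrt m/2$ outside an event of probability at most $e^{-c^2m/8}$.

By a diagonal argument, it suffices to prove (a)–(d) with an arbitrarily small fixed tolerance in place of $\varepsilon_m$, outside an event of probability $o(m^{-2})$. Fix $\varepsilon\in(0,1/20)$.

(a) This follows from Gaussian concentration and a union bound, together with the limit $\|A_n\|/\sqrt m\to1+\sqrt2$ for $n/m\to2$ [Geman 1980]. Concentration also gives $\|b_n-b_{n_0}\|\le\varepsilon/4$ for all $n\in W$, because this difference has covariance $(1/n_0-1/n)I_m$.

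(b) For $z\in\mathbb R^{n_0}$, let $\bar z$ be the mean of its entries. Put
$$\mathcal Z=\{z\le0:\ \|z\|\le4\sqrt m,\ |\bar z+c_0|\ge\varepsilon/2\}.$$
Every $z\le0$ satisfies
$$\|h-z\|^2\ge\|h_+\|^2+\|h_-+z\|^2\ge\|h_+\|^2+n_0\big(\overline{h_-}+\bar z\big)^2 .$$
By the law of large numbers, $\|h_+\|^2/m\to1$ and $\overline{h_-}\to c_0$. Apply (14) to $A_{n_0}$ with $\mathcal X=S^{m-1}\times\mathcal Z$. The mean on the left is at least $\big(\sqrt{1+\varepsilon^2/2}-1-o(1)\big)\sqrt m$. Hence, outside an exponentially small event, $d(A_{n_0}x,\mathcal Z)\ge c\sqrt m$ for all unit vectors $x$, where $c>0$ depends on $\varepsilon$.

Let $x$ be a unit vector with $Z_{n_0}(x)\le3\delta$, and put $z=-(A_{n_0}x)_-$. Then $\|A_{n_0}x-z\|\le3\delta\sqrt{n_0}=o(\sqrt m)$, so $z\notin\mathcal Z$. Since $\|z\|\le4\sqrt m$ by (a), we get $|\bar z+c_0|<\varepsilon/2$. Also $|\langle b_{n_0},x\rangle-\bar z|\le3\delta$. For large $m$ and all $n\in W$, we conclude that
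$$|\langle b_n,x\rangle+c_0|\le\varepsilon\quad\text{whenever }\|x\|=1\text{ and }Z_{n_0}(x)\le3\delta.\tag{15}$$

(c) Let $x,x'\in L$. By (15) and $\|b_{n_0}\|\le1$, we have $\|x+x'\|\ge2(c_0-\varepsilon)\ge2/3$. Since $Z_{n_0}$ is sublinear, (15) also applies to $(x+x')/\|x+x'\|$. Therefore $(c_0+\varepsilon)\|x+x'\|\ge2(c_0-\varepsilon)$, and
$$\|x-x'\|^2=4-\|x+x'\|^2\le16\varepsilon/c_0 .$$

(d) For $n\in W$, let $\mathcal Y$ be the set of unit vectors $y\ge0$ in $\mathbb R^n$ with $\big|\|y\|_1/(2c_0\sqrt m)-1\big|\ge\varepsilon$. For a standard Gaussian $g\in\mathbb R^n$ put $\hat g=g_+/\|g_+\|$. In probability, $\|g_+\|/\sqrt m\to1$ and $\|\hat g\|_1/\sqrt m\to2c_0$. For $y\in\mathcal Y$,
$$\langle g,y\rangle\le\|g_+\|\Big(1-\tfrac12\|y-\hat g\|^2\Big),\qquad\|y-\hat g\|\ge\frac{\big|\|y\|_1-\|\hat g\|_1\big|}{\sqrt n}.$$
Thus $\mathbf E\max_{y\in\mathcal Y}\langle g,y\rangle\le(1-c_0^2\varepsilon^2+o(1))\sqrt m$, uniformly in $n\in W$. Applying (14) to $A_n^{\mathrm T}$ with $\mathcal X=\mathcal Y\times\{0\}$ gives
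$$\mathbf E\min_{y\in\mathcal Y}\|A_n^{\mathrm T}y\|\ge(c_0^2\varepsilon^2-o(1))\sqrt m .$$
Outside an exponentially small event, this minimum exceeds $\delta\sqrt m$. A union bound over $W$ completes the proof. □

## References

D. Amelunxen, P. Bürgisser: Probabilistic analysis of the Grassmann condition number. Found. Comput. Math. **15**, 3–51 (2015)

D. Amelunxen, M. Lotz: Gordon's inequality and condition numbers in conic optimization. arXiv:1408.3016 (2014)

P. Bürgisser, F. Cucker, M. Lotz: Coverage processes on spheres and condition numbers for linear programming. Ann. Probab. **38**, 570–604 (2010)

S. Chatterjee: A general method for lower bounds on fluctuations of random variables. Ann. Probab. **47**, 2140–2171 (2019)

D. Cheung, F. Cucker: A new condition number for linear programming. Math. Program. **91**, 163–174 (2001)

D. Cheung, F. Cucker, R. Hauser: Tail decay and moment estimates of a condition number for random linear conic systems. SIAM J. Optim. **15**, 1237–1261 (2005)

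T. Cover: Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. IEEE Trans. Electron. Comput. **EC-14**, 326–334 (1965)

F. Cucker, M. Wschebor: On the expected condition number of linear programming problems. Numer. Math. **94**, 419–478 (2003)

A. Edelman: Eigenvalues and condition numbers of random matrices. SIAM J. Matrix Anal. Appl. **9**, 543–560 (1988)

N. El Karoui: On the impact of predictor geometry on the performance on high-dimensional ridge-regularized generalized robust regression estimators. Probab. Theory Related Fields **170**, 95–175 (2018)

W. Feller: An Introduction to Probability Theory and Its Applications, Volume II (2 ed.). John Wiley & Sons, 1971

S. Geman: A limit theorem for the norm of random matrices. Ann. Probab. **8**, 252–261 (1980)

J.-L. Goffin: The relaxation method for solving systems of linear inequalities. Math. Oper. Res. **5**, 388–414 (1980)

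Y. Gordon: Some inequalities for Gaussian processes and applications. Israel J. Math. **50**, 265–289 (1985)

M. Griniasty: "Cavity-approach" analysis of the neural-network learning problem. Phys. Rev. E **47**, 4496–4513 (1993)

Z. Kabluchko, D. Zaporozhets: Absorption probabilities for Gaussian polytopes and regular spherical simplices. Adv. in Appl. Probab. **52**, 588–616 (2020)

M. Mézard: The space of interactions in neural networks: Gardner's computation with the cavity method. J. Phys. A **22**, 2181–2190 (1989)

J. Renegar: Linear programming, complexity theory and elementary functional analysis. Math. Program. **70**, 279–351 (1995)

M. Shcherbina, B. Tirozzi: Rigorous solution of the Gardner problem. Comm. Math. Phys. **234**, 383–422 (2003)

A. Turing: Rounding-off errors in matrix processes. Quart. J. Mech. Appl. Math. **1**, 287–308 (1948)

J. Wendel: A problem in geometric probability. Math. Scand. **11**, 109–111 (1962)
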